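\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\df}{\doteq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dirac}[1]{\boldsymbol{\delta}_{#1}}
\newcommand{\ubar}{\overline{u}}
\newcommand{\ulow}{\underline{u}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]

\title{Aspirations Can Trap Learning Automata\\ in Mixed Non-Equilibrium Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aspiration-based perturbed learning automata (APLA) were designed to select efficient equilibria in coordination games. Their existing analyses remove the trembles while the step sizes stay fixed, and find only pure limit states. We ask whether play also becomes pure when the step sizes vanish together with the trembles, and show that it need not. In an explicit multi-player Stag-Hunt game, which is a noiseless potential game, the invariant measures converge to a single fully mixed profile. This profile is not a Nash equilibrium, and it pays every agent less than its security level. Mixed traps arise, on an open set of games, for every aspiration factor except the constant one of standard learning automata. We also give a necessary and sufficient condition on the parameters, in the same regime, for APLA to be efficient in all common-interest games. No power-law tuning satisfies it.
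\end{abstract}

\section{Introduction}\label{sec:Intro}

Payoff-based learning allows a group of agents to optimize without a model and without communication. To be useful in a coordination problem, such a scheme should at least bring the agents to stop randomizing. For standard learning automata there is a structural reason to expect this. Their mean dynamics is the replicator equation \cite{BS97}, under which no fully mixed profile is asymptotically stable \cite{RW95}. The same holds for regularized learning in general \cite{Flokas}.

Chasparis \cite{C18} modified perturbed learning automata (PLA) \cite{C19} in order to favor payoff-dominant equilibria. In the resulting scheme, APLA, each agent keeps a fast running average of its payoffs, called its \emph{aspiration level}, and discounts the reinforcement of any payoff below it. The analysis in \cite{C18} lets the tremble probability $\lambda$ vanish at fixed step sizes. So do the recent extensions to noisy measurements and weakly acyclic games \cite{C25A,C25B}, which use slow aspirations. All the limit states obtained in these works are pure. In the simulations of \cite{C18}, however, the strategy step size is a hundred times \emph{smaller} than $\lambda$. Does APLA still exclude mixed play when the step sizes are small?

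We show that it does not. In the game of Table~\ref{Tb:Game}, each of $n$ agents chooses $A$ or $B$, and the group succeeds if the number of $B$-players is even. For $n=2$ this is a Stag-Hunt game. For every $n$, the even profiles are strict Nash equilibria and pay everyone at least $7$. Yet, for a sufficiently large fixed $n$, APLA spends almost all of its time in a state where each agent plays $A$ with probability close to $2/3$ and earns $5$. An agent could guarantee itself $17/3$ whatever the others do.

\begin{table}[!ht]
\centering
\caption{An agent's payoff in a parity Stag-Hunt game}
\label{Tb:Game}
\begin{tabular}{c|cc}
 & \multicolumn{2}{c}{total number of $B$-players}\\
own action & even & odd\\ \hline
$A$ & $a=8$ & $b=1$\\
$B$ & $d=7$ & $c=5$
\end{tabular}
\end{table}

The mechanism is as follows. When many agents randomize, the parity is almost a fair coin, so $A$ pays $8$ or $1$ and $B$ pays $7$ or $5$. Suppose that payoffs below the aspiration level are not reinforced at all. At an aspiration level just below $5$, the mean reinforcements of $A$ and $B$ are $4$ and $6$. The agent moves towards $B$, and its aspiration level rises. Just above $5$ they are $4$ and $3.5$. The agent now moves towards $A$, and its aspiration level falls. Each agent is thus held at a mixed strategy, and in turn supplies the randomness that holds the others. The main work is to show that this state outlasts all the strict equilibria. Starting the mixing takes a large deviation whose cost is independent of $n$, whereas stopping it costs at least a constant times $\log n$.

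We prove three results. Theorem~\ref{Th:Mixed} identifies the mixed profile as the unique stochastically stable state. Theorem~\ref{Th:AnyFactor} shows that reshaping the aspiration factor cannot remove the problem: PLA is the only member of the family with no such trap in potential games. Theorem~\ref{Th:Efficient} determines exactly which tunings in our regime are efficient in all common-interest games.

The closest earlier result on mixing is due to B\"orgers and Sarin \cite{BS00}. They showed that endogenous aspirations can lead a single decision maker to probability matching. In their model the randomness is exogenous, and disappointment lowers the probability of the chosen action. In APLA the chosen action is always reinforced, and our games are deterministic, so the agents must generate the randomness themselves while $\lambda\to0$. Static equilibria whose reference points equal expected payoffs were studied by Shalev \cite{Shalev}. The aspiration-learning rules of \cite{KMRV,CAS13} have pure limit states. Three ideas in our proofs are borrowed: parity as a jointly controlled lottery \cite{AM95}, the comparison of exit and entry costs \cite{Ellison}, and exponential drift estimates \cite{Hajek}. We do not use the convergence results of \cite{C18,C19,C25A,C25B}, which concern a different order of limits.

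Section~\ref{sec:Games} defines the games and Section~\ref{sec:APLA} recalls the dynamics. Section~\ref{sec:Stability} states the results on mixed play, which are proved in Section~\ref{sec:Derivation}. Section~\ref{sec:Efficient} treats efficiency, and Section~\ref{sec:Conclusions} concludes.

{\bf Notation:}
\begin{itemize}
\item $\Dirac{z}$ is the point mass at $z$, $\Rightarrow$ is weak convergence, and $\mu[f]\df\int f\,d\mu$.
\item For a function $f$ of the state, $f^+$ is its value one step later and $\Delta f\df f^+-f$. The expectation $\E$ is over one step, given the current state.
\item $e_s$ is the unit vector of action $s$, and $\mathbf{1}\df(1,\dots,1)$.
\end{itemize}

\section{Parity Coordination Games}\label{sec:Games}

A game has agents $\cI=\{1,\dots,n\}$, finite action sets $\cA_i$, and utilities $u_i:\cA\to(0,\infty)$, where $\cA\df\prod_i\cA_i$. We write $U_i(x)$ for the expected utility under a mixed profile $x$. Two games with the same action sets are \emph{$\eta$-close} if their utilities differ by at most $\eta$ everywhere.

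\begin{definition}[Coordination game \cite{C18}]\label{def:Coord}
A game is a coordination game if (a) at each action profile that is not a Nash equilibrium, some agent has a best response that lowers nobody's utility, and (b) at each pure Nash equilibrium, some unilateral deviation strictly lowers everybody's utility.
\end{definition}

\begin{definition}[Parity Stag-Hunt game]
Let $a>d>c>b>0$ and $\omega\ge0$, and assume that
\[ g\df(c+d-a-b)/2>0. \]
In the game $G_n$, each of $n\ge2$ agents chooses $A$ or $B$. A profile is \emph{even} or \emph{odd} according to its number of $B$-players. Action $A$ pays $a$ at even and $b$ at odd profiles. Action $B$ pays $d$ at even and $c$ at odd profiles. At $\mathbf{A}\df(A,\dots,A)$, everyone also receives the bonus $\omega$.
\end{definition}

A positive bonus makes $\mathbf{A}$ strictly better for every agent than every other profile. The Stag-Hunt game of \cite{C18} is $G_2$ with $(a,b,c,d,\omega)=(5,1,3,4,0)$.

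\begin{proposition}\label{Pr:Game}
The game $G_n$ is an exact potential game \cite{MS96} in which every agent can guarantee the expected utility
\[ \frac{ad-bc}{a+d-b-c}>c. \]
If $\eta<(d-c)/2$, every game $\eta$-close to $G_n$ is a coordination game. Its pure Nash equilibria are the even profiles, and they are strict.
\end{proposition}
\begin{proof}
Apart from the bonus, the gain of $A$ over $B$ is $a-c$ if an even number of opponents play $B$, and $b-d$ otherwise. Hence a potential is
\[ \tfrac12(a-b+d-c)\,\mathbb{I}_{\{\alpha\text{ even}\}}+g\,\#\{i:\alpha_i=B\}+\omega\,\mathbb{I}_{\{\alpha=\mathbf{A}\}}. \]
Playing $A$ with probability $t=(d-c)/(a+d-b-c)$ yields at least $c+t(a-c)$ in both cases, which is the stated value. Finally, any unilateral switch changes the parity, and all utilities at even profiles exceed all utilities at odd ones.
\end{proof}

\section{The Learning Dynamics}\label{sec:APLA}

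An \emph{aspiration factor} is a continuous nondecreasing function $\phi:\mathbb{R}\to(0,1]$ with $\phi=1$ on $[0,\infty)$ and $h\df\inf\phi>0$. The factor used in \cite{C18} is
\[ \phi_h(y)\df\min\{1,\max\{h,1+y/h\}\}, \]
which equals $h$ for $y\le-h$. PLA is the case $\phi\equiv1$.

Agent $i$ holds a mixed strategy $x_i$ and an aspiration level $\rho_i$. In each step the agents draw their actions independently, agent $i$ choosing $s\in\cA_i$ with probability
\[ p_{is}\df(1-\lambda)x_{is}+\lambda/|\cA_i|. \]
If the resulting profile is $\alpha$, then
\begin{align}
x_i^+&=x_i+\epsilon\,u_i(\alpha)\,\phi(u_i(\alpha)-\rho_i)\,(e_{\alpha_i}-x_i),\label{eq:x}\\
\rho_i^+&=\rho_i+\nu\,(u_i(\alpha)-\rho_i).\label{eq:rho}
\end{align}

\begin{definition}[Admissible tuning]
A sequence $(\epsilon_k,\nu_k,\lambda_k)\in(0,1)^3$ is an admissible tuning if
\[ \nu_k\to0,\quad \epsilon_k/\nu_k\to0,\quad \lambda_k\to0,\quad \epsilon_k\log(1/\lambda_k)\to0. \]
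\end{definition}

The second condition is the asymptotic form of the design rule that aspirations move faster than strategies \cite[Property~3.1]{C18}. The last condition only excludes trembles that are exponentially rare in $1/\epsilon$. The factor $\phi$ may also depend on $k$.

We suppress the index $k$. Limits, $o(\cdot)$ and the word ``eventually'' refer to $k\to\infty$ \emph{in a fixed game}, uniformly in the state. In particular, eventually $\epsilon u_i<1$, so that (\ref{eq:x}) is well defined. The results depend on the tuning through
\begin{equation}\label{eq:Theta}
\Theta\df\frac{\epsilon}{\nu}\log\frac1\zeta,\qquad \zeta\df\max\{h,\lambda\}.
\end{equation}
Every power-law tuning $\nu=\epsilon^{\beta}$, $\lambda=\epsilon^{\beta'}$, with $0<\beta<1$ and $\beta'>0$, is admissible. It has $\Theta\to0$ for every choice of $h$.

\section{Stochastic Stability}\label{sec:Stability}

\subsection{Terminology}

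The pair $z=(x,\rho)$ is a Markov chain on the compact set $\cZ$ of states with $\min u_i\le\rho_i\le\max u_i$ for all $i$. Nothing is lost by this restriction, since (\ref{eq:rho}) contracts the distance of $\rho_i$ from that interval. Let $P$ be the transition operator. It preserves continuous functions, so an invariant probability measure (i.p.m.) exists. For the same reason, almost surely every limit point of the empirical distributions of a trajectory is an i.p.m.

Throughout, $\mu=\mu_k$ is an \emph{arbitrary} i.p.m.\ for the $k$th parameter value. We call $z^*$ the \emph{unique stochastically stable state} along a tuning if $\mu\Rightarrow\Dirac{z^*}$ for every such choice.

\subsection{Stability of mixed play}

\begin{theorem}[A mixed stochastically stable state]\label{Th:Mixed}
Let $a+b<2c$ and $\omega\ge0$. Consider an admissible tuning with $\phi=\phi_h$, $h\to0$ and $\limsup\Theta<\infty$. Then, for every sufficiently large $n$, there is $p_n\in(0,1)$ such that in $G_n$
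\[ \mu\Rightarrow\Dirac{(x^*,\,c\mathbf{1})},\qquad x^*_{iA}=p_n\ \text{ for all } i\in\cI. \]
Moreover, $U_i(x^*)=c$ for all $i$, and
\[ \lim_{n\to\infty}p_n=p^*\df\frac{d-c}{c+d-a-b}\in(0,1). \]
\end{theorem}

By (\ref{eq:rho}), the mean payoff of agent $i$ under $\mu$ is $\mu[\rho_i]$, which tends to $c$. This is below the guarantee of Proposition~\ref{Pr:Game}. Hence $x^*$ is not a Nash equilibrium, and the long-run distribution of play is not even a coarse correlated equilibrium. The bonus $\omega$ for efficient coordination may be arbitrarily large. Since $n$ is fixed while $\lambda\to0$, the fraction of steps in which anyone trembles tends to zero.

\begin{theorem}[Every nonconstant factor has a trap]\label{Th:AnyFactor}
Let $\phi$ be a fixed aspiration factor.
\begin{itemize}
\item[(a)] If $\phi\not\equiv1$, there are a parity Stag-Hunt game $G_n$, a number $\eta>0$ and a compact set $Q$ of fully mixed profiles with the following property. In every game $\eta$-close to $G_n$, the set $Q$ contains no Nash equilibrium, and along every admissible tuning
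\begin{equation}\label{eq:Trap}
\limsup\,\epsilon\log\mu(x\notin Q)<0.
\end{equation}
For $\phi=\phi_h$ with $h<1/2$, one may use the payoffs $(a,b,c,d)=(5,1,3,4)$ of \cite{C18}.
\item[(b)] If $\phi\equiv1$, then in every exact potential game and along every admissible tuning, $\mu(x\in Q)\to0$ for each compact set $Q$ of fully mixed profiles that contains no Nash equilibrium.
\end{itemize}
\end{theorem}

\section{Technical Derivation}\label{sec:Derivation}

We first show that an agent facing an almost fair parity is pushed away from both pure strategies. We then bound the cost of stopping the mixing from below, and the cost of starting it from above. The following lemma turns such bounds into statements about $\mu$.

\begin{lemma}\label{Lm:ipm}
(a) Let $V\ge0$ be measurable, let $\kappa,v,v'>0$, and set $D\df\{V<v\}$. If $PV\le V-\kappa(V-v')$ on $D$, then $\int_DV\,d\mu\le v'$.

(b) Suppose that from each state of a set $E$ the chain visits $E'$ at one of the times $1,\dots,N$ with probability at least $\pi_0>0$. Then $\mu(E)\le N\mu(E')/\pi_0$.
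\end{lemma}
\begin{proof}
(a) The bounded function $\bar V\df\min\{V,v\}$ satisfies $P\bar V\le\bar V-\kappa(V-v')\mathbb{I}_D$ on all of $\cZ$. Integrate against $\mu$.
(b) For the stationary chain, the probability of such a visit is at least $\pi_0\mu(E)$ and at most $N\mu(E')$.
\end{proof}

\subsection{Drift of a single agent}\label{sec:Single}

If the parity is fair and the bonus is ignored, playing $A$ with probability $y$ yields
\[ m(y)\df(c+d)/2-gy. \]
For $\sigma\in\mathbb{R}$, define
\begin{align*}
f_\sigma(\rho)\df\tfrac12\big[&a\phi(a-\rho+\sigma)+b\phi(b-\rho+\sigma)\\
&-c\phi(c-\rho-\sigma)-d\phi(d-\rho-\sigma)\big].
\end{align*}
Thus $f_0(\rho)$ is the mean reinforcement of $A$ minus that of $B$ at aspiration level $\rho$. Sections~\ref{sec:Single}--\ref{sec:Start} assume an admissible tuning and the following property.

\begin{property}[Restoring force]\label{P:Restoring}
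There are $q\in(0,1/2)$ and $\sigma>0$ such that, eventually,
\begin{align*}
f_{-\sigma}(m(y))&\ge\sigma&&\text{for }0\le y\le q,\\
f_{\sigma}(m(y))&\le-\sigma&&\text{for }1-q\le y\le1.
\end{align*}
\end{property}

In this section, the positive constants $C,C_j,\kappa_j,M,\eta,S,\theta$ and those implied by $O(\cdot)$ depend only on $a,b,c,d,\omega,q,\sigma$. \emph{They do not depend on $n$ or on the tuning.} The value of $C$ may change from line to line.

We work in a game that is $\eta$-close to $G_n$, where
\[ \eta\le\min\{b/2,\ \sigma/2,\ (d-c)/8\}. \]
All utilities then lie between $\ulow\df b/2$ and $\ubar\df a+b+\omega$. Put $M\df2(\ubar+\sigma)/\sigma^2$ and
\begin{gather*}
r_i\df\rho_i-m(p_{iA}),\qquad K_i\df1-M\frac{\epsilon}{\nu}r_i^2,\\
Y_{is}\df p_{is}K_i,\qquad L\df\sum_{i\in\cI}\min\{Y_{iA},Y_{iB},q/2\}.
\end{gather*}
The factor $K_i$ compensates for periods in which the aspiration level is far from the mean payoff. Since $K_i=1-o(1)$, we may assume $3/4\le K_i\le1$. The function $L$ measures the total amount of mixing: with $w_i\df\min\{p_{iA},p_{iB}\}\le1/2$,
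\begin{equation}\label{eq:Lw}
q\sum_iw_i\le L\le\sum_iw_i.
\end{equation}
Let $I_{is}$ indicate that agent $i$ plays $s$ in the next step.

\begin{lemma}\label{Lm:Single}
There are $\eta>0$, $S\ge1$, $\kappa_1$ and $C_1$ such that, eventually, $|\Delta Y_{is}|\le C_1\epsilon$ at all states, and at states with $L\ge S$ and $p_{is}\le q$,
\begin{gather*}
\E\Delta Y_{is}\ge\kappa_1\epsilon p_{is},\\
-C_1\epsilon p_{is}\le\Delta Y_{is}\le C_1\epsilon(p_{is}+I_{is}).
\end{gather*}
\end{lemma}
\begin{proof}
Let $\xi\df\eta+e^{1-S}$, which we will choose small, and let $L\ge S$. By (\ref{eq:Lw}), $\sum_{j\ne i}w_j\ge S-1$. The probabilities of an even and of an odd number of $B$-players among the opponents of $i$ differ by $\prod_{j\ne i}(1-2w_j)\le\xi$. The opponents all play $A$ with probability at most $\prod_{j\ne i}(1-w_j)\le\xi$. Hence
\begin{equation}\label{eq:mean}
\E u_i=m(p_{iA})+O(\xi).
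\end{equation}
Let $v_{is}\df\E[u_i\phi(u_i-\rho_i)\mid\alpha_i=s]\in[0,\ubar]$. If $|r_i|\le\sigma/2$, the same estimates, the monotonicity of $\phi$ and $\eta\le\sigma/2$ give
\begin{equation}\label{eq:v}
\begin{aligned}
v_{iA}-v_{iB}&\ge f_{-\sigma}(m(p_{iA}))-C\xi,\\
v_{iA}-v_{iB}&\le f_{\sigma}(m(p_{iA}))+C\xi.
\end{aligned}
\end{equation}

Now suppose $p_{is}\le q$. Drop the indices $i,s$, and write $v'$ for the mean reinforcement of the other action. Since $p<1/2$, we have $x\le p$. From (\ref{eq:x}),
\[ \E\Delta x=\epsilon\big[p(1-x)(v-v')+(p-x)v'\big]. \]
Also $\Delta p=(1-\lambda)\Delta x$. If $|r|\le\sigma/2$ and $\xi$ is small, then $v-v'\ge\sigma/2$ by (\ref{eq:v}) and Property~\ref{P:Restoring}. Therefore
\begin{equation}\label{eq:dp}
\E\Delta p\ge
\begin{cases}
\epsilon p\,\sigma/8,&|r|\le\sigma/2,\\
-\epsilon p\,\ubar,&|r|>\sigma/2.
\end{cases}
\end{equation}
Moreover $-\epsilon\ubar p\le\Delta p\le\epsilon\ubar I$, so $\E|\Delta p|\le2\epsilon\ubar p$.

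At every state, $\Delta r=\nu(u_i-\rho_i)+O(\epsilon)$, and so $|\Delta K|\le C\epsilon$. When $L\ge S$, (\ref{eq:mean}) also gives
\[ \E\Delta(r^2)\le-2\nu r^2+C(\nu\xi+\epsilon+\nu^2), \]
that is, $\E\Delta K\ge\epsilon(2Mr^2-C\xi-o(1))$. The identity
\[ \Delta Y=K^+\Delta p+p\,\Delta K \]
now yields the pathwise bounds of the lemma. Since $K^+=1-o(1)$, it also yields
\[ \E\Delta Y\ge\E\Delta p+\epsilon p\,(2Mr^2-C\xi-o(1)). \]
If $|r|>\sigma/2$, then $2Mr^2\ge\ubar+\sigma$. In both cases of (\ref{eq:dp}) we thus obtain $\E\Delta Y\ge\epsilon p(\sigma/8-C\xi-o(1))$. Take $\eta$ small, $S$ large and $\kappa_1=\sigma/16$.
\end{proof}

We fix these values of $\eta$ and $S$.

\subsection{The cost of stopping the mixing}

All agents see the same parity, so their increments are not independent and single-agent tail bounds cannot be multiplied. We use instead a smoothed negative power of $L$.

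\begin{lemma}\label{Lm:Stop}
There is $\theta>0$ such that, eventually, for all $t>0$,
\[ \mu(2S\le L\le t)\le2\Big(\frac{2t}{nq}\Big)^{\theta/\epsilon}. \]
\end{lemma}
\begin{proof}
Let $\theta\df\min\{1/(2C_1),\kappa_1/(36C_1^2)\}$. Let $J$ range over the $3^n$ subsets of $\cI\times\{A,B\}$ that contain at most one pair for each agent, and set
\begin{gather*}
L_J\df\sum_{(i,s)\in J}Y_{is}+(n-|J|)\frac q2,\\
V_J\df L_J^{-\theta/\epsilon},\qquad V\df\sum_JV_J.
\end{gather*}
Then $L=\min_JL_J$, each $L_J\le n$, and
\begin{equation}\label{eq:VL}
L^{-\theta/\epsilon}\le V\le3^nL^{-\theta/\epsilon}.
\end{equation}
The term $V_\varnothing=(nq/2)^{-\theta/\epsilon}$ is constant. Fix a state with $L\ge S$ and a nonempty $J$. There are two cases.

(a) \emph{All pairs in $J$ have $p_{is}\le q$.} Let $\Pi\df\sum_Jp_{is}$, so that $\lambda/2\le\Pi\le2L_J$, and let $X\df\Delta L_J/(\epsilon L_J)$. By Lemma~\ref{Lm:Single}, $X\ge-2C_1$ and $\E X\ge\kappa_1\Pi/L_J$. The indicators $I_{is}$, $(i,s)\in J$, are independent, so their sum has mean $\Pi$ and variance at most $\Pi$. As $L_J\ge1$,
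\[ \E X^2\le C_1^2\,\frac{4\Pi^2+\Pi}{L_J^2}\le9C_1^2\frac{\Pi}{L_J}. \]
On $y\ge-2C_1$, the second derivative of $(1+\epsilon y)^{-\theta/\epsilon}$ is at most $\theta^2e^{2C_1\theta}+o(1)\le4\theta^2$. By Taylor's formula,
\[ \frac{PV_J}{V_J}\le1-\theta\,\E X+2\theta^2\E X^2\le1-\frac{\theta\kappa_1\Pi}{2L_J}\le1-2\kappa, \]
where $\kappa\df\theta\kappa_1\lambda/(8n)$.

(b) \emph{Some pair in $J$ has $p_{is}>q$.} Then $Y_{is}\ge3q/4$, and removing this pair from $J$ shows that $L_J\ge L+q/4$. Since $|\Delta L_J|\le C_1n\epsilon$, eventually $L_J^+\ge L+q/8$. By (\ref{eq:VL}) and $L\le n$,
\[ PV_J\le\Big(1+\frac q{8n}\Big)^{-\theta/\epsilon}V\le3^{-n}\kappa V. \]
The last inequality holds eventually because $\epsilon\log(1/\lambda)\to0$.

Summing over $J$, we find that on $\{L\ge S\}$
\begin{align*}
PV&\le V_\varnothing+(1-2\kappa)(V-V_\varnothing)+\kappa V\\
&=V-\kappa(V-2V_\varnothing).
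\end{align*}
By (\ref{eq:VL}), the set $D\df\{V<S^{-\theta/\epsilon}\}$ lies in $\{L\ge S\}$ and eventually contains $\{L\ge2S\}$. Lemma~\ref{Lm:ipm}(a) gives $\int_DV\,d\mu\le2V_\varnothing$. The claim follows, since $V\ge t^{-\theta/\epsilon}$ on $\{L\le t\}$.
\end{proof}

\subsection{The cost of starting the mixing}\label{sec:Start}

\begin{lemma}\label{Lm:Start}
Let $N\df\lceil1/\epsilon\rceil$. There is $C_2$ such that, for every $n\ge C_2$, the following holds eventually. From each state with $L<2S$, the chain visits $\{2S\le L\le3S\}$ within $N$ steps with probability at least $\exp(-C_2(1+\Theta)/\epsilon)$.
\end{lemma}
\begin{proof}
Let $j\ge4$ be an even constant, chosen below, and let $n\ge j$. Call agents $1,\dots,j$ the \emph{seeds}. We prescribe the next $N$ action profiles:
\begin{itemize}
\item agents $1,2$ cycle through $(A,A)$, $(A,B)$, $(B,A)$, $(B,B)$;
\item agents $3,\dots,j$ play the action opposite to that of agent~$1$;
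\item every other agent repeats an action that it initially plays with probability at least $1/2$.
\end{itemize}
The profile $\mathbf{A}$ never occurs. Agents $3,\dots,j$ are even in number and do not affect the parity. Thus, in any four consecutive steps, each seed meets each combination of own action and parity exactly once.

The payoffs of a seed $i$ have period four, and their average is at most
\[ \frac{a+b+c+d}4+\eta\le d-\eta-\frac{d-c}4. \]
The partial sums of their deviations from this average are bounded by $4\ubar$. Summation by parts in (\ref{eq:rho}) shows that $\rho_i(t)$ exceeds the average by at most $\ubar(1-\nu)^t+C\nu$. Hence $\rho_i(t)\le d-\eta$ for all $t\ge t_0$, where $t_0\le C/\nu$. After time $t_0$, every seed has $\phi=1$ at every even profile.

By (\ref{eq:x}), $x_{is}^+\ge(1-\epsilon\ubar)x_{is}+\epsilon\ulow\,\phi\,I_{is}$, where always $\phi\ge h$. Eventually $(1-\epsilon\ubar)^N\ge e^{-2\ubar}$, $\epsilon N\le2$, and $t_1\df2t_0+16\le N$. Also $p_{is}\ge(x_{is}+\lambda)/2$. So there is $\kappa_2\le1/2$, depending only on $\ulow$ and $\ubar$, such that for both actions of every seed
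\begin{equation}\label{eq:seed}
p_{is}(t)\ge
\begin{cases}
\lambda/2,&0\le t<4,\\
\kappa_2\,\zeta\,\epsilon t,&4\le t<t_1,\\
\kappa_2\,\epsilon t,&t_1\le t\le N.
\end{cases}
\end{equation}
Choose $j\ge2S/(q\kappa_2)$. Then $L\ge2S$ at time $N$, by (\ref{eq:Lw}). Since $|\Delta L|\le C_1n\epsilon$, eventually $L\le3S$ at the first time that $L\ge2S$.

It remains to bound the probability of the prescribed path. By (\ref{eq:seed}) and $N!\ge(N/e)^N$, each seed contributes a factor of at least
\[ (\lambda/2)^4\,\zeta^{t_1}\prod_{t=1}^N(\kappa_2\epsilon t)\ge(\lambda/2)^4\,\zeta^{t_1}(\kappa_2/e)^N. \]
This is at least $\exp(-C(1+\Theta)/\epsilon)$, because $t_1\le C/\nu$ and $\log(1/\lambda)=o(1/\epsilon)$. For each remaining agent, the probability of the repeated action does not decrease along the path. By (\ref{eq:Lw}), these agents together contribute at least
\[ \prod_i(1-w_i(0))\ge e^{-2\sum_iw_i(0)}\ge e^{-4S/q} \]
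per step. Neither this bound nor $j$ depends on $n$.
\end{proof}

\begin{proposition}[Concentration on mixed profiles]\label{Pr:Trap}
Assume Property~\ref{P:Restoring} and $\bar\Theta\df\limsup\Theta<\infty$. Let $n\ge C_2$ satisfy
\begin{equation}\label{eq:n}
\theta\log\frac{nq}{6S}>C_2(1+\bar\Theta).
\end{equation}
Then (\ref{eq:Trap}) holds in every game $\eta$-close to $G_n$, with
\[ Q\df\{x:x_{is}\ge q/8\text{ for all }i,s\}. \]
\end{proposition}
\begin{proof}
Lemmas~\ref{Lm:ipm}(b), \ref{Lm:Stop} and \ref{Lm:Start} give
\[ \mu(L<2S)\le2N\,e^{C_2(1+\Theta)/\epsilon}\Big(\frac{6S}{nq}\Big)^{\theta/\epsilon}, \]
which is exponentially small in $1/\epsilon$ by (\ref{eq:n}). If $x\notin Q$, then eventually some $p_{is}\le q/4$, so $L\le nq/2-q/4$. By Lemma~\ref{Lm:Stop},
\[ \mu(x\notin Q)\le\mu(L<2S)+2\Big(1-\frac1{2n}\Big)^{\theta/\epsilon}. \]
\end{proof}

\subsection{Proof of Theorem~\ref{Th:Mixed}}

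\emph{Step 1: the restoring force.} The assumption $a+b<2c$ gives $p^*\in(0,1)$, and $m(y)=c-g(y-p^*)$. Take
\[ q\df\tfrac12\min\{p^*,1-p^*\},\qquad\sigma\df\min\{gq/2,(a-d)/4\}. \]
Eventually $h\le gq/2$ and $ch\le(a-d)/2$. If $y\le q$, then $c+gq\le m(y)\le d$, and so
\[ f_{-\sigma}(m(y))\ge(a-ch-d)/2\ge\sigma. \]
If $y\ge1-q$, then $m(y)\le c-gq$, and so
\[ f_\sigma(m(y))\le(a+b-c-d)/2=-g\le-\sigma. \]
Thus Proposition~\ref{Pr:Trap} applies, and $\mu(x\in Q)\to1$ for every large $n$.

\emph{Step 2: the limit profile.} Identify $x_i$ with the number $x_{iA}$, so that $Q=[q/8,1-q/8]^n$. In $G_n$ we have $U_i(x)=c-g(x_i-p^*)+R_i(x)$, where
\begin{align*}
R_i(x)\df{}&\tfrac12\big[x_i(a-b)-(1-x_i)(d-c)\big]\prod_{j\ne i}(2x_j-1)\\
&+\omega\prod_jx_j.
\end{align*}
On $Q$,
\[ |R_i|+\sum_j|\partial_jR_i|\le\xi_n\df Cn(1-q/8)^n. \]
For large $n$, the map $x\mapsto(p^*+R_i(x)/g)_{i\in\cI}$ is therefore a contraction of $Q$ into itself in the maximum norm. Its fixed point $x^*$ is the only point of $Q$ with $U_i=c$ for all $i$. By symmetry $x^*=p_n\mathbf{1}$, and $|p_n-p^*|\le\xi_n/g$.

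\emph{Step 3: aspirations track utilities.} Let $\hat r_i\df\rho_i-U_i(x)$. We have $\Delta\hat r_i=\nu(u_i-\rho_i)+o(\nu)$ and $\E u_i=U_i(x)+o(1)$. Hence $\E\Delta(\hat r_i^2)=-2\nu\hat r_i^2+o(\nu)$. The left side has $\mu$-integral zero, so $\mu[\hat r_i^2]\to0$.

\emph{Step 4: utilities tend to $c$.} By (\ref{eq:x}), $\E\Delta x_i=\epsilon F_i+o(\epsilon)$, where
\[ F_i\df x_i(1-x_i)(v_{iA}-v_{iB}),\qquad|F_i|\le\ubar. \]
For $x\in Q$ we have $v_{iA}-v_{iB}=f_0(\rho_i)+O(\xi_n)$. As in Step~1, $f_0\le-g$ on $(-\infty,c]$ and $f_0\ge(a-d)/4$ on $[c+h,a]$. So there is $\kappa_3>0$ such that, for large $n$ and $x\in Q$, we have $F_i\le-\kappa_3$ if $\rho_i\le c$, and $F_i\ge\kappa_3$ if $c+h\le\rho_i\le a$.

For $\rho_i\le a$ this gives $(\rho_i-c)F_i\ge\kappa_3|\rho_i-c|-Ch$. For $\rho_i>a$ we have $|\hat r_i|\ge a-d$, because $U_i\le d$ on $Q$ when $n$ is large. In either case, for $x\in Q$,
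\begin{equation}\label{eq:sign}
(U_i-c)F_i\ge\kappa_3|U_i-c|-C(|\hat r_i|+h).
\end{equation}
Invariance of $\mu$, applied to the polynomial $(U_i-c)^2$, gives
\[ \mu\Big[(U_i-c)\sum_jF_j\,\partial_jU_i\Big]=o(1). \]
The integrand is bounded. By (\ref{eq:sign}), for $x\in Q$ it is at most
\[ -(g\kappa_3-\ubar\xi_n)|U_i-c|+C(|\hat r_i|+h). \]
Take $n$ so large that $\ubar\xi_n<g\kappa_3$. Steps~1 and~3 then imply $\mu[\,|U_i-c|\,]\to0$.

Every weak limit point of $\mu$ is thus carried by states with $x\in Q$ and $\rho_i=U_i(x)=c$ for all $i$. By Step~2, the only such state is $(x^*,c\mathbf{1})$. Since $\cZ$ is compact, the theorem follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{Th:AnyFactor}}

(a) We first find payoffs with
\begin{equation}\label{eq:ends}
f_0(m(0))>0>f_0(m(1)).
\end{equation}
Pick $g>0$ with $\phi(-g)<1$, and then $c$ so large that $c(1-\phi(-g))>1+2g$. Set $b=1$, $d=c+2g$ and $a=2c-1$. Then $a>d>c>b$ and $(c+d-a-b)/2=g$. Moreover $m(0)=c+g$ and $m(1)=c$, so
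\begin{align*}
2f_0(m(0))&\ge a-c\phi(-g)-d>0,\\
2f_0(m(1))&\le a+b-c-d<0.
\end{align*}
For $\phi_h$ with $h<1/2$, the payoffs $(5,1,3,4)$ also satisfy (\ref{eq:ends}), since $2f_0(m(0))=1-2h$ and $2f_0(m(1))=h-2$.

By continuity of $\phi$, (\ref{eq:ends}) implies Property~\ref{P:Restoring} for small $q$ and $\sigma$. Since $h$ is fixed, $\Theta\to0$ along every admissible tuning. Proposition~\ref{Pr:Trap} therefore gives (\ref{eq:Trap}) for all $n$ beyond a bound that does not depend on the tuning.

At any $x\in Q$, the expected utility of $B$ exceeds that of $A$ by at least $g-2\eta-C(1-q/8)^n$. This is positive once we decrease $\eta$ and increase $n$. As $A$ is played with positive probability, $Q$ contains no Nash equilibrium.

(b) Let $\Phi$ be the multilinear extension of a potential. For $\phi\equiv1$, (\ref{eq:x}) gives $\E\Delta x_{is}=\epsilon x_{is}(U_i(s,x_{-i})-U_i(x))+o(\epsilon)$. Hence $\E\Delta\Phi=\epsilon\Gamma(x)+o(\epsilon)$, where
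\[ \Gamma(x)\df\sum_i\sum_sx_{is}\big(U_i(s,x_{-i})-U_i(x)\big)^2. \]
Invariance gives $\mu[\Gamma]\to0$. A fully mixed zero of $\Gamma$ is a Nash equilibrium, so $\min_Q\Gamma>0$ and $\mu(x\in Q)\to0$.\hfill$\blacksquare$

\section{Convergence to Efficient Outcomes}\label{sec:Efficient}

The boundedness of $\Theta$ in Theorem~\ref{Th:Mixed} cannot be relaxed. Call a game a \emph{common-interest game} (cf.~\cite{AS89}) if it has a profile $\alpha^*$ with $u_i(\alpha^*)>u_i(\alpha)$ for all $i$ and all $\alpha\ne\alpha^*$. Say that APLA is \emph{efficient} in such a game if the unique stochastically stable state is given by $x_i=e_{\alpha_i^*}$ and $\rho_i=u_i(\alpha^*)$ for all $i$.

\begin{theorem}[Exact tuning criterion]\label{Th:Efficient}
For an admissible tuning with $\phi=\phi_h$ and $h\to0$, the following are equivalent:
\begin{itemize}
\item[(a)] APLA is efficient in every common-interest game;
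\item[(b)] APLA is efficient in every common-interest game that is also a coordination game and an exact potential game;
\item[(c)] $\Theta\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). If (c) fails, then $\Theta$ is bounded along a subsequence. Apply Theorem~\ref{Th:Mixed} to this subsequence, with the payoffs of Table~\ref{Tb:Game} and $\omega=1$. By Proposition~\ref{Pr:Game}, (b) fails.

Now assume (c) and fix a common-interest game. Constants may now depend on the game. Let $\ulow$ and $\ubar$ be its smallest and largest utilities, and let $\gamma>0$ be the minimum of $u_i(\alpha^*)-u_i(\alpha)$ over $i$ and $\alpha\ne\alpha^*$. Define
\begin{gather*}
H\df\sum_i(u_i(\alpha^*)-\rho_i),\qquad T\df\sum_i(1-x_{i\alpha_i^*}),\\
W\df\frac H\nu+\frac T{\epsilon\zeta},\qquad D\df\Big\{W<\frac\gamma{2\nu}\Big\}.
\end{gather*}
All summands of $H$ are nonnegative on $\cZ$. When $\alpha^*$ is played, every agent therefore has $\phi=1$, and eventually
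\begin{equation}\label{eq:W}
W/2\le W^+\le(1-\epsilon\ulow)W.
\end{equation}

\emph{Leaving $D$.} On $D$ we have $H<\gamma/2$ and, eventually, $T\le\zeta$. A profile other than $\alpha^*$ is then played with probability at most $T+n\lambda\le(n+1)\zeta$. At such a profile $u_i-\rho_i\le-\gamma/2\le-h$ for every $i$. Hence $\phi=h\le\zeta$ and $\Delta W\le2n\ubar$. Put $V\df\zeta^{-W/(4n\ubar)}\ge1$. On $D$, eventually,
\[ PV\le V^{1-\epsilon\ulow}+(n+1)\zeta^{1/2}V\le V/2+4^{1/(\epsilon\ulow)}. \]
Here we used that $\zeta\to0$, and that $V^{1-\epsilon\ulow}\le V/4$ whenever $V\ge4^{1/(\epsilon\ulow)}$. The set $D$ is a sublevel set of $V$, so Lemma~\ref{Lm:ipm}(a) gives $\int_DV\,d\mu\le e^{C/\epsilon}$. For $E'\df D\cap\{W\ge\gamma/(4\nu)\}$ it follows that
\begin{equation}\label{eq:shell}
\mu(E')\le\exp\Big(\frac1\epsilon\Big[C-\frac{\gamma\,\Theta}{16n\ubar}\Big]\Big).
\end{equation}

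\emph{Entering $D$.} We have $W\le C/(\epsilon\zeta)$ on $\cZ$. Eventually $\Theta\ge1$, so $\nu/\epsilon\le\log(1/\zeta)\le1/\zeta$. By (\ref{eq:W}), repeated play of $\alpha^*$ leads from any state outside $D$ into $E'$ within
\[ N\df\lceil C\epsilon^{-1}\log(1/\zeta)\rceil=o(\epsilon^{-2}) \]
steps. After $t$ repetitions, $x_{i\alpha_i^*}\ge1-e^{-\epsilon\ulow t}$. So agent $i$ contributes to the probability of this path a factor of at least
\[ \frac\lambda{|\cA_i|}(1-\lambda)^N\prod_{t\ge1}(1-e^{-\epsilon\ulow t})\ge e^{-C/\epsilon}. \]
Indeed, $\log(1/\lambda)=o(1/\epsilon)$ and $\lambda\log(1/\zeta)\le1$. Also, the logarithm of the product is at least $(\epsilon\ulow)^{-1}\int_0^\infty\log(1-e^{-y})\,dy$, and this integral is finite.

By Lemma~\ref{Lm:ipm}(b) and (\ref{eq:shell}),
\[ \mu(\cZ\setminus D)\le Ne^{C/\epsilon}\mu(E')\to0. \]
Since $T\le\zeta$ on $D$, we get $\mu[T]\to0$. Finally, (\ref{eq:rho}) gives $\mu[\rho_i]=\mu[\E u_i]\to u_i(\alpha^*)$, so $\mu[H]\to0$. This proves (a).
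\end{proof}

Thus the lower bound on $\nu$ required in \cite{C18} must be paired with an upper bound:
\[ \epsilon\ll\nu\ll\epsilon\log\frac1{\max\{h,\lambda\}}. \]
For example, $h=\lambda=\epsilon$ and $\nu=\epsilon\sqrt{\log(1/\epsilon)}$ is efficient in all common-interest games, while no admissible power-law tuning is.

\section{Conclusions}\label{sec:Conclusions}

A fast aspiration level feeds an agent's own strategy back into its reinforcement. This feedback can hold the agent at a mixed strategy, and in a large enough group the mixing sustains itself and is more stable than every strict equilibrium. Every nonconstant aspiration factor admits such a trap. For the factor of \cite{C18} with $h\to0$, efficiency in all common-interest games is recovered exactly when $\nu/\epsilon$ grows more slowly than $\log(1/\max\{h,\lambda\})$.

The number of agents required by (\ref{eq:n}) is large, and we have not tried to optimize it. We do not know whether two agents suffice. The results do not cover exponentially rare trembles, or the slow aspirations of \cite{C25A,C25B}.

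\end{document}
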